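\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathsf{R}_{\U}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rerm}{\mathsf{RERM}}
\newcommand{\lex}{\mathsf{lex}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On Robust PAC Learning without Evaluating the Loss}
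\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourdeau, Lechner and Urner showed that robust empirical risk minimization (RERM) can be computable even though the robust loss is not. We ask whether being able to minimize the loss, without being able to evaluate it, is enough for learning. This is unclear in the agnostic setting: RERM itself can overfit on a class of VC dimension one, and the known improper learners evaluate the loss in order to boost or to validate. We prove that it is enough. Every class with finite VC dimension and a computable agnostic RERM oracle is agnostically robustly learnable by a computable learner. The perturbation type is arbitrary, and the learner has no access to it. It outputs a majority vote over randomly weighted samples that are redrawn at many scales, and its sample complexity is quasi-polynomial. For decidable perturbation types we give a second learner, with sample complexity $\widetilde O((d+\log(1/\delta))/\epsilon^2)$ in VC dimension $d$, which is optimal up to logarithmic factors.
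\end{abstract}

\section{Introduction}

The basic positive result on computable PAC (CPAC) learning has one statistical and one algorithmic assumption: a class is learnable if its VC dimension is finite and empirical risk minimization is computable \citep{agarwal,sterkenburg}. Nobody needs to assume that the loss can be evaluated, since this only takes a comparison of two labels. The adversarially robust loss is different. It asks whether some perturbation of an example is misclassified, and this can be undecidable. \citet{glu}, who introduced robust CPAC learning, found a class for which the robust loss is not computably evaluable and robust empirical risk minimization (RERM) is nevertheless computable. A learner can then find a best hypothesis for every sample, while having no general way to tell where a hypothesis is right.

In this work, we ask what such a minimizer is worth: \emph{do finite VC dimension and computable RERM imply agnostic robust CPAC learnability?} \citet[Fact 11]{glu} prove this when the margin class has finite VC dimension as well, in which case one can simply output the minimizer. In general the minimizer overfits, and the learner must be improper \citep{mhs19}. The known improper agnostic learners, including the recent ones of \citet{montasser26} and \citet{hs26}, evaluate the robust loss.

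We first show that this dependence is a real obstacle. There is a class with computable RERM on which no proper learner succeeds, and on which no successful computable learner has outputs with computably evaluable loss (Proposition~\ref{prop:example}). Voting over independent minimizers fails too, at every fixed threshold.

We then answer the question affirmatively, with no assumption at all on the perturbation type (Theorem~\ref{thm:main}). The learner makes non-adaptive calls to the oracle and returns a majority vote of the answers. It never tests whether a point is a perturbation of another, and it never compares two predictors. The result is therefore also a black-box reduction from agnostic robust learning to RERM, independently of computability. The main step shows that random weights make an arbitrary RERM oracle stable against any attack chosen in advance. Mixing over logarithmically many resampling scales then handles attacks chosen after the predictor.

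Finally, we consider decidable perturbation types, for which the loss is still undecidable in general. Here we obtain the optimal sample complexity up to logarithmic factors (Theorem~\ref{thm:dr}). The learner uses the optimality of the oracle's answers to decide how long to search for adversarial examples.

\subsection{Related Work}

\paragraph{Computable Learning.}
CPAC learning was introduced by \citet{agarwal} and characterized by \citet{sterkenburg} and \citet{dellerose}. We use the robust version of \citet{glu}, together with their distinction between three kinds of RERM oracle. Theorem~\ref{thm:main} removes the margin assumption from their sufficient condition. It gives up properness, which is unavoidable.

\paragraph{Robust Learning.}
The margin class is due to \citet{apu}. \citet{mhs19} proved that all VC classes are improperly robustly learnable. \citet{montasser26} and \citet{hs26} showed that bagging RERMs attains the optimal realizable rate. Their realizable learners only call the oracle, so our question concerns the agnostic case. There, \citet{mhs19} and \citet{montasser26} identify a largest robustly realizable subsample and boost on it. Remark~1 of the latter paper records that this requires evaluating the loss in addition to minimizing it. \citet{hs26} obtain the optimal agnostic rate by thresholding a bagged vote, and they choose the threshold by its robust loss on a validation sample. \citet{mhs21} learn with an unknown perturbation type by using a perfect attack oracle, which in particular evaluates the loss.

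\paragraph{Techniques.}
From \citet{montasser26} and \citet{hs26} we take the idea of fixing one perturbation per example, so that VC bounds apply. The weak learner in Lemma~\ref{lem:compress} is a version of Montasser's leave-one-out argument, and we turn it into a compression scheme by minimax as in \citet{my}. Running an online learner on adversarial examples and bounding its risk by compression \citep{fw} appears in \citet{mhs21}. Random weights are familiar from the Bayesian bootstrap \citep{rubin}, the isolation lemma \citep{mvv} and perturbed-leader methods \citep{kv,block}. The volume argument in Lemma~\ref{lem:push} is in the spirit of \citet{nazarov}. What is particular to our setting is that the loss class being optimized may have infinite VC dimension.

\section{Problem Set-up}

\paragraph{Notation.}
The domain is $\X=\N=\{0,1,\dots\}$, or a countable set computably identified with it. An \emph{example} is a pair $e=(x,y)\in\X\times\{0,1\}$, and a \emph{sample} is a finite sequence of examples. We write $[n]=\{1,\dots,n\}$ and $v_+=\max(v,0)$. Throughout, $\H$ is a nonempty class of total computable functions $\X\to\{0,1\}$ with finite VC dimension. For convenience, $d$ denotes the least power of two with $d\ge\max(1,\VC(\H))$.

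\paragraph{Adversarial robustness.}
A \emph{perturbation type} assigns to each $x$ a set $\U(x)\subseteq\X$ containing $x$. It is \emph{decidably representable} (DR) if the relation $z\in\U(x)$ is decidable. For a predictor $h$ and an example $e=(x,y)$, put
\[
c_h(e)=\one[h(z)=y\text{ for all }z\in\U(x)].
\]
We say that $h$ is \emph{robustly correct} on $e$ if $c_h(e)=1$. The \emph{robust loss} is $1-c_h(e)$. Its mean under a distribution $D$ is $\R(h;D)$, and its average over a sample $S$ is $\R(h;S)$. We set $\opt(D)=\inf_{h\in\H}\R(h;D)$. A sample $S$ is \emph{robustly realizable} if $\R(h;S)=0$ for some $h\in\H$.

\paragraph{Computable robust learnability.}
A \emph{computable learner} is a total computable map from samples to programs for total predictors. In particular, its outputs form a recursively enumerable set of programs.

\begin{definition}[Robust CPAC learnability, \citealp{glu}]
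The class $\H$ is \emph{agnostically $\U$-robustly CPAC learnable} if there are a computable learner $\mathcal A$ and a function $m(\epsilon,\delta)$ such that, for all $\epsilon,\delta\in(0,1)$, all $D$ and all $m\ge m(\epsilon,\delta)$,
\[
\Pr_{S\sim D^m}\big(\R(\mathcal A(S);D)\le\opt(D)+\epsilon\big)\ge1-\delta.
\]
\end{definition}

\paragraph{Robust empirical risk minimization.}
An \emph{agnostic RERM oracle} maps every nonempty sample $S$ to a program for some $h\in\H$ minimizing $\R(h;S)$. We denote its answer by $\rerm(S)$. It does not report the minimum, and it breaks ties arbitrarily. By sorting its input, we may assume that its answer depends only on the multiset $S$. We give an example a positive integer weight by repeating it.

A \emph{weak-realizable} oracle only has to answer on robustly realizable samples. A \emph{strong-realizable} oracle must in addition recognize the other samples. Trying all subsamples turns a strong-realizable oracle into an agnostic one.

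\paragraph{Useful facts.}
An \emph{attack} is a map $a$ that chooses a point $a(e)\in\U(x)$ for each example $e=(x,y)$. Write $b^a_h(e)=\one[h(a(e))\ne y]$. Attacks occur only in our analysis and need not be computable. The next fact follows from the definitions and Sauer's lemma.

\begin{fact}\label{fact:attack}
For every attack $a$ and every $h$, we have $b_h^a\,c_h=0$. The class $\{b^a_h:h\in\H\}$ has VC dimension at most $d$, and so has at most $(n+1)^d$ patterns on any $n$ examples.
\end{fact}

Call $Z$ \emph{$\sigma^2$-subgaussian} if $\E e^{sZ}\le e^{s^2\sigma^2/2}$ for all real $s$. Then $\Pr(Z\ge v)\le e^{-v^2/(2\sigma^2)}$ for $v\ge0$.

\begin{fact}[\citealp{hoeffding,blm}]\label{fact:conc}
\leavevmode
\begin{enumerate}
\item[(i)] Take the average of $t$ values in $[0,1]$, drawn i.i.d.\ or without replacement, and subtract its mean. The result is $1/(4t)$-subgaussian, and its expected absolute value is at most $1/(2\sqrt t)$.
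\item[(ii)] A sum of $K$ martingale differences, each conditionally confined to an interval of length $c$, is $Kc^2/4$-subgaussian. So is a centered function of $K$ independent variables that changes by at most $c$ when one variable changes.
\item[(iii)] The maximum of at most $M$ variables, each $\sigma^2$-subgaussian, has mean at most $\sigma\sqrt{2\ln M}$.
\end{enumerate}
\end{fact}

\begin{fact}[\citealp{behw}]\label{fact:net}
There is an absolute integer constant $c_0$ with the following property. For every family of sets of VC dimension at most $d$ in a finite probability space, the largest measure of a member that misses $c_0d$ i.i.d.\ points has expectation at most $1/12$. (It is taken to be $0$ if there is no such member.)
\end{fact}

\section{Warm-up: What an RERM Oracle Does Not Provide}\label{sec:warm}

One might hope to output the oracle's answer, to extract a realizable subsample from it, or to move to other predictors whose loss can be evaluated. All three can fail at once. The proof is in Appendix~\ref{app:warm}.

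\begin{proposition}\label{prop:example}
There are a class $\H$ of VC dimension one and a DR perturbation type $\U$ with a computable agnostic RERM oracle, such that (i) $\H$ is not properly $\U$-robustly PAC learnable, (ii) there is no computable strong-realizable oracle, and (iii) for every $\U$-robust CPAC learner for $\H$, the robust loss is not computably evaluable on the learner's outputs.
\end{proposition}

In the realizable case, a majority vote over minimizers avoids these problems. In the agnostic case it can be worse than every voter.

\begin{example}\label{ex:vote}
Let $\U(x)=\{x\}$, let $\H$ consist of the indicators of $\{1\}$, $\{2\}$ and $\{3\}$, and let $D$ be uniform on $(1,1),(2,1),(3,1)$. Then $\opt(D)=2/3$. The average prediction of the minimizers of large independent samples tends to $1/3$ at each of the three points. Thresholding it at any level above $1/3$ gives risk $1$. After all labels and hypotheses are complemented, every level below $2/3$ gives risk $1$.
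\end{example}

Here the learner should commit to a single minimizer. To prevent overfitting, it should average over many. Without the loss it cannot test which situation it is in, so we need one rule that does both.

\section{Robust CPAC Learning for Arbitrary Perturbation Types}\label{sec:main}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $\H$ have finite VC dimension and let $\U$ be any perturbation type. If there is a computable agnostic RERM oracle, then $\H$ is agnostically $\U$-robustly CPAC learnable, with
\[
m(\epsilon,\delta)=\Big(\frac{2d}{\epsilon\delta}\Big)^{O(\log(2/(\epsilon\delta)))}.
\]
The learner is deterministic, and it depends on $\H$ and $\U$ only through $d$ and its calls to the oracle.
\end{theorem}

We describe a randomized learner in Section~\ref{sec:vote} and analyze an idealized version of it in Sections~\ref{sec:stable} and~\ref{sec:scales}. The passage to a finite sample and the removal of the random bits are in Appendix~\ref{app:main}.

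\subsection{A Multi-scale Vote}\label{sec:vote}

Fix an integer $j\ge3$ and set
\[
\eta=2^{-j},\qquad K=32j,\qquad \rho=(d/\eta)^{20},\qquad n_k=\rho^{K+1-k}\quad(0\le k\le K),
\]
\[
n=n_0,\qquad L=2n^2/\eta,\qquad m_0=n/\eta^3,\qquad \Lambda=d\ln(n+1).
\]
We make no attempt to optimize constants. With $v=d/\eta\ge8$ we have $\Lambda\le d(K+2)\ln\rho\le680v^2$. Thus $6\Lambda/\eta^4\le4080v^6\le v^{10}$, that is,
\begin{equation}\label{eq:param}
6\Lambda\le\eta^4\sqrt\rho.
\end{equation}

The learner receives a sample $S_0$ of size $m_0$. A \emph{draw} is a uniformly random entry of $S_0$ together with an independent uniform weight in $[L]$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Multi-scale vote}
\begin{enumerate}
\item Make $n$ independent draws $\xi_1,\dots,\xi_n$ and keep them fixed.
\item For $0\le k<K$, let $p_k(z)$ be the probability, over independent new draws $\xi'_1,\dots,\xi'_{n_k}$, that $\rerm(\xi'_1,\dots,\xi'_{n_k},\xi_{n_k+1},\dots,\xi_n)$ labels $z$ with $1$.
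\item Output $f(z)=\one\big[\frac1K\sum_{k<K}p_k(z)\ge\frac12\big]$.
\end{enumerate}
\end{minipage}}
\end{center}

Each $p_k$ is an average over finitely many oracle calls and is computed exactly. Only the first step is random.

\paragraph{The idealized experiment.}
Until the end of Section~\ref{sec:scales}, we draw directly from a finitely supported distribution $D$. Let $\zeta_i=(e_i,u_i)$, $i\in[n]$, be i.i.d., where $e_i\sim D$ and $u_i$ is independent and uniform on $(0,1)$. Let $h$ be the oracle's answer when $e_i$ has weight $\lceil Lu_i\rceil$. It is a symmetric function of the $\zeta_i$. Since $0\le\lceil Lu_i\rceil/L-u_i\le1/L$,
\begin{equation}\label{eq:approx}
\sum_{i\le n}u_ic_h(e_i)\ \ge\ \max_{g\in\H}\sum_{i\le n}u_ic_g(e_i)-\alpha,\qquad\text{where }\alpha=\frac nL=\frac{\eta}{2n}.
\end{equation}
Let $\F_k$ be the $\sigma$-algebra generated by $(\zeta_i)_{i>n_k}$. These increase with $k$, and $\F_0$ is trivial. The idealized counterpart of $p_k(z)$ is $\Pr(h(z)=1\mid\F_k)$.

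\subsection{Random Weights Stabilize the Oracle}\label{sec:stable}

We begin with a statement about linear optimization. Suppose each feasible set names some coordinates that it does not use, and the number of possible names is small. Then the optimal set usually stays optimal when the weights of the coordinates it names are raised. The number of feasible sets plays no role.

\begin{lemma}\label{lem:push}
Let $J$ be a set of size $N$, let $\T$ be a nonempty family of subsets of $J$, and let $F:\T\to\mathbb R$. Define
\[
V(u)=\max_{T\in\T}\Big(F(T)+\sum_{i\in T}u_i\Big).
\]
Let $M\ge2$, let $\B$ be a family of at most $M$ subsets of $J$ that includes $\emptyset$, and let $\beta:\T\to\B$ satisfy $\beta(T)\cap T=\emptyset$. Put $\lambda=\eta/\sqrt{2N\ln M}$ and, for $B\in\B$,
\[
u^B_i=u_i+\lambda u_i(1-u_i)\one[i\in B].
\]
If $u$ is uniform on $(0,1)^J$ and $T_u$ is the almost surely unique maximizer at $u$, then $V(u^{\beta(T_u)})=V(u)$ with probability at least $1-2\eta$.
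\end{lemma}

\begin{proof}
Since $\lambda<1$, the map $u\mapsto u^B$ is a diffeomorphism of $(0,1)^J$ that lowers no coordinate. Its Jacobian is
\[
\Gamma_B(u)=\prod_{i\in B}\big(1+\lambda(1-2u_i)\big)\le\exp\Big(\lambda\sum_{i\in B}(1-2u_i)\Big).
\]
Let $\Gamma=\max_{B\in\B}\Gamma_B$. Then $\Gamma\ge\Gamma_\emptyset=1$. The sum in the exponent is $N$-subgaussian, so with $p=2\ln M/\eta\ge1$,
\[
\E\Gamma\le\Big(\sum_{B\in\B}\E\Gamma_B^p\Big)^{1/p}\le\exp\Big(\frac{\ln M}p+\frac{p\lambda^2N}2\Big)=e^\eta.
\]

Let $\Omega_T$ be the set of $u$ at which $T$ is the unique maximizer, and let $G_T=\{u:u^{\beta(T)}\in\Omega_T\}$. Lowering coordinates outside $T$ keeps $T$ the unique maximizer, so $G_T\subseteq\Omega_T$. Hence the sets $G_T$ are disjoint, and the required equality holds on their union $G$. Changing variables gives
\[
1=\sum_T\mathrm{vol}(\Omega_T)=\sum_T\int_{G_T}\Gamma_{\beta(T)}\le\int_G\Gamma\le\mathrm{vol}(G)+\E(\Gamma-1)\le\mathrm{vol}(G)+2\eta.\qedhere
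\]
\end{proof}

We apply this with $T$ the set of examples on which a hypothesis is robustly correct, and $\beta(T)$ covering most of the examples on which a given attack fools it. The result says that, after a small part of the sample is redrawn, the attack rarely fools the new answer on an example where the old answer is robustly correct. This holds even for the examples that were removed.

\begin{lemma}[Stability]\label{lem:stable}
Let $0\le k<K$ and let $a$ be an $\F_k$-measurable attack. Let $h'$ be the oracle's answer after $\zeta_1,\dots,\zeta_{n_{k+1}}$ are replaced by independent copies. Then
\[
\E\big[c_h(e_1)\,b^a_{h'}(e_1)\big]\le10\eta.
\]
\end{lemma}

\begin{proof}
Put $n'=n_{k+1}$, $J=\{n'+1,\dots,n_k\}$ and $N=|J|=(\rho-1)n'$. Write $Y=(\zeta_1,\dots,\zeta_{n'})$, and let $Y'$ be its replacement. For $g\in\H$ define the disjoint sets
\[
T(g)=\{i\in J:c_g(e_i)=1\},\qquad W(g)=\{i\in J:b^a_g(e_i)=1\}.
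\]

\emph{Step 1: passing to the shared examples.}
By symmetry, the quantity to be bounded is the expected average of $c_h(e_i)b^a_{h'}(e_i)$ over $i\le n'$. Condition on $\F_k$ and on the multiset $\{\zeta_1,\dots,\zeta_{n_k}\}$. This fixes $a$ and $h$, and $Y$ is drawn without replacement from that multiset. By Facts~\ref{fact:attack} and~\ref{fact:conc},
\[
\E\max_{g\in\H}\Big(\frac1{n'}\sum_{i\le n'}c_h(e_i)b^a_g(e_i)-\frac1{n_k}\sum_{i\le n_k}c_h(e_i)b^a_g(e_i)\Big)\le\sqrt{\frac{\Lambda}{2n'}}.
\]
The indices $i\le n'$ contribute at most $1/\rho$ to the second average. Since $n'\ge\rho$, \eqref{eq:param} gives $\sqrt{\Lambda/(2n')}+1/\rho\le\eta$. Therefore
\begin{equation}\label{eq:shared}
\E\big[c_h(e_1)b^a_{h'}(e_1)\big]\le\eta+\frac{\E|T(h)\cap W(h')|}{N}=\eta+\frac{\E|T(h')\cap W(h)|}{N},
\end{equation}
where the equality comes from exchanging $Y$ and $Y'$.

For the rest of the proof, condition instead on $\F_k$ and $(e_i)_{i\in J}$. This fixes the maps $T(\cdot)$ and $W(\cdot)$. The variables $Y$, $Y'$ and $u=(u_i)_{i\in J}$ remain independent, with their original laws.

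\emph{Step 2: choosing $\beta$.}
Let $\T=\{T(g):g\in\H\}$. Hypotheses with the same $T(g)$ can have different sets $W(g)$, so we cover all of these approximately. Given $T\in\T$, start from the empty set. As long as some $W(g)$ disjoint from $T$ has more than $\eta N$ uncovered elements, add it. Call the resulting union $\beta(T)$. It is disjoint from $T$, and
\begin{equation}\label{eq:cover}
|W(g)\setminus\beta(T(g))|\le\eta N\qquad\text{for all }g\in\H.
\end{equation}
Each $\beta(T)$ belongs to the family $\B$ of unions of fewer than $1/\eta$ sets $W(g)$, including the empty union. There are at most $e^\Lambda$ sets $W(g)$, so $|\B|\le M:=e^{\Lambda/\eta}$. Define $\lambda$ and $u^B$ as in Lemma~\ref{lem:push}.

\emph{Step 3: raising the weights on $\beta(T(h))$ does not change the optimum.}
Let $V_Y(u)$ be the maximum in \eqref{eq:approx}, as a function of $Y$ and $u$. For fixed $Y$ it has the form in Lemma~\ref{lem:push}, with
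\[
F(T)=\max\Big\{\sum_{i\notin J}u_ic_g(e_i):g\in\H,\ T(g)=T\Big\}.
\]
By \eqref{eq:approx}, $T(h)$ is within $\alpha$ of optimal. Suppose it differs from $T_u$ at an index $i$. Then the best value of a set containing $i$ and the best value of a set omitting $i$ differ by at most $\alpha$. Given the other coordinates, this confines $u_i$ to an interval of length $2\alpha$. Hence $T(h)=T_u$ except with probability $2N\alpha\le\eta$.

Put $\Delta_B(Y)=V_Y(u^B)-V_Y(u)$ and $B^*=\beta(T(h))$. By Lemma~\ref{lem:push}, the event $\mathcal G=\{\Delta_{B^*}(Y)=0\}$ has probability at least $1-3\eta$.

\emph{Step 4: redrawing $Y$ has little effect.}
Let $Z=\max_{B\in\B}(\Delta_B(Y')-\Delta_B(Y))$, which is nonnegative because $\emptyset\in\B$. Given $u$, each difference is a centered function of $2n'$ independent variables. Changing one of them changes the difference by at most $2$. By Fact~\ref{fact:conc}(ii) and (iii),
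\[
\E Z\le2\sqrt{n'\ln M}.
\]
Now use $h'$ as a candidate in $V_{Y'}(u^{B^*})$, and apply \eqref{eq:approx} to $h'$. On $\mathcal G$ this gives
\[
\lambda\sum_{i\in T(h')\cap B^*}u_i(1-u_i)\le\Delta_{B^*}(Y')+\alpha\le Z+\alpha.
\]
Together with \eqref{eq:cover}, it follows that on $\mathcal G$,
\[
|T(h')\cap W(h)|\le\eta N+\big|\{i\in J:u_i(1-u_i)<\eta\}\big|+\frac{Z+\alpha}{\lambda\eta}.
\]
The middle term has mean at most $4\eta N$. By \eqref{eq:param}, the last term has mean at most
\[
\frac{3\sqrt{n'\ln M}}{\lambda\eta}=\frac{3\sqrt2\,\Lambda N}{\eta^3\sqrt{\rho-1}}\le\frac{6\Lambda N}{\eta^3\sqrt\rho}\le\eta N.
\]
The complement of $\mathcal G$ contributes at most $3\eta N$. Thus $\E|T(h')\cap W(h)|\le9\eta N$, and \eqref{eq:shared} completes the proof.
\end{proof}

\subsection{From Fixed Attacks to All Attacks}\label{sec:scales}

Lemma~\ref{lem:stable} protects the vote at scale $k+1$ only against attacks chosen at scale $k$, whereas the adversary sees the final predictor. This is the reason for using many scales. An example on which the mixture errs is vulnerable at many of them. It is then very likely that many of the corresponding attacks retain their effect one scale later, where the lemma applies.

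For $e=(x,y)$, define
\[
\phi_k(e)=\max_{z\in\U(x)}\Pr\big(h(z)\ne y\mid\F_k\big),\qquad A=\Big\{e:\frac1K\sum_{k<K}\phi_k(e)\ge\frac14\Big\}.
\]
The maximum is attained because $h$ has finitely many possible values. The random set $A$ contains every example at which some perturbation turns at least a quarter of the idealized vote to the wrong label.

\begin{proposition}\label{prop:ideal}
For every $g\in\H$, we have $\E\big(D(A)-\R(g;D)\big)_+\le163\eta$.
\end{proposition}

\begin{proof}
Let $a_k(e)$ be the least point attaining $\phi_k(e)$. This is an $\F_k$-measurable attack. For each fixed $e$, put $X_k(e)=\E[b^{a_k}_h(e)\mid\F_{k+1}]$. Then $X_k(e)\in[0,1]$ and $\E[X_k(e)\mid\F_k]=\phi_k(e)$. By Fact~\ref{fact:conc}(ii), the event
\[
\mathcal E(e)=\Big\{\sum_{k<K}\big(\phi_k(e)-X_k(e)\big)\ge K/8\Big\}
\]
has probability at most $\exp(-K/32)\le\eta$. By the definition of $A$,
\[
\one[e\in A]\le\one[\mathcal E(e)]+\frac8K\sum_{k<K}X_k(e).
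\]
All these variables are $\F_K$-measurable, and $e_1$ is independent of $\F_K$. Moreover, with $h'$ as in Lemma~\ref{lem:stable}, $X_k(e)$ is the mean of $b^{a_k}_{h'}(e)$ given $\zeta_1,\dots,\zeta_n$. That lemma therefore gives $\E[c_h(e_1)X_k(e_1)]\le10\eta$, and so
\begin{equation}\label{eq:inA}
\E\big[c_h(e_1)\one[e_1\in A]\big]\le81\eta.
\end{equation}

We now estimate $D(A)$ on the first $n_K=\rho$ examples:
\[
\frac2\rho\sum_{i\le\rho}u_i\one[e_i\in A]\ \le\ \frac2\rho\sum_{i\le\rho}u_i\big(1-c_h(e_i)\big)+\frac2\rho\sum_{i\le\rho}c_h(e_i)\one[e_i\in A].
\]
The last term is nonnegative, and its mean is at most $162\eta$ by \eqref{eq:inA} and symmetry. For the other two terms we use Fact~\ref{fact:conc}(i).

Given $\F_K$, the left side is an i.i.d.\ average with mean $D(A)$, so its expected distance from $D(A)$ is at most $1/\sqrt\rho$. Given the multiset of all the $\zeta_i$, which fixes $h$, the first term on the right is an average without replacement. Its expected distance from $\frac2n\sum_{i\le n}u_i(1-c_h(e_i))$ is at most $1/\sqrt\rho$. By \eqref{eq:approx}, this last quantity exceeds $\frac2n\sum_{i\le n}u_i(1-c_g(e_i))$ by at most $2\alpha/n$. That average in turn has expected distance at most $1/\sqrt n$ from $\R(g;D)$. These four errors add up to less than $\eta$.
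\end{proof}

The positive part in Proposition~\ref{prop:ideal} is essential. An improper predictor can do better than $\opt(D)$, so a bound on its expected risk would not give a high-probability guarantee, and we cannot amplify the confidence by validation. A bound on the positive part allows us to use Markov's inequality. This is how Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}.

\begin{remark}\label{rem:oracles}
For VC classes, we now know what each of the three computable oracles guarantees. An agnostic or a strong-realizable oracle gives agnostic robust CPAC learning, by Theorem~\ref{thm:main}. A weak-realizable oracle gives realizable learning, with a learner that halts on realizable samples \citep{montasser26,hs26}. It does not give agnostic learning. Indeed, the threshold class in Theorem~15 of \citet{glu} is not agnostically robustly CPAC learnable for their perturbation type, yet returning the least threshold consistent with the positive examples is a weak-realizable oracle for it.
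\end{remark}

\section{Near-Optimal Rates for Decidable Perturbation Types}\label{sec:dr}

When $\U$ is DR, a learner can search for adversarial examples, although it cannot tell when to stop. We show that this much access almost removes the statistical cost of not knowing the loss.

\begin{theorem}\label{thm:dr}
Let $\H$ have finite VC dimension, let $\U$ be DR, and suppose there is a computable agnostic RERM oracle. There is a computable learner whose output $f$ on $m\ge4$ examples from any distribution $D$ satisfies, with probability at least $1-\delta$,
\[
\R(f;D)\le\opt(D)+O\left(\sqrt{\frac{d\log^3m+\log(m)\log(1/\delta)}{m}}\right).
\]
\end{theorem}

The usual agnostic lower bound, with $\U(x)=\{x\}$, shows that this is optimal up to logarithmic factors. The parameters of Section~\ref{sec:main} are not used below.

\subsection{A Decidable Realizable Problem}

Fix a sample $S$ and let $h^*=\rerm(S)$. The standard reduction discards the examples on which $h^*$ is not robustly correct, but we cannot identify them. We will instead keep all examples and shorten their perturbation sets. This has to be done so that the oracle for $\U$ still solves the shortened problem.

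Let $s=c_0d$, with $c_0$ from Fact~\ref{fact:net}. For a tuple $B=(e_1,\dots,e_s)$, let $\lex(B)$ be the oracle's answer when $e_i$ has weight $2^{s-i}$. Each weight exceeds the sum of the later ones. Hence, if some member of $\H$ is robustly correct on a prefix of $B$, then so is $\lex(B)$.

Say that $h$ is \emph{$t$-correct} on $(x,y)$ if $h(z)=y$ for all $z\in\U(x)$ with $z\le t$. This is decidable.

\begin{definition}
A number $t\in\N$ is \emph{coherent} if, for every $s$-tuple $B$ of entries of $S$, the hypothesis $\lex(B)$ is $t$-correct on every prefix of $B$ on which $h^*$ is $t$-correct. The \emph{lifetime} of an entry $e=(x,y)$ of $S$ is
\[
\tau(e)=\sup\{t:t\text{ is coherent and }h^*\text{ is $t$-correct on }e\},
\]
where $\sup\emptyset=-1$. We put $\V(e)=\{z\in\U(x):z\le\tau(e)\}$, and call a predictor \emph{$\V$-correct} on $e$ if it equals $y$ throughout $\V(e)$.
\end{definition}

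Order the examples in $S$ by nonincreasing lifetime, breaking ties in a fixed way, and call a tuple \emph{sorted} if it respects this order. All these notions depend only on the multiset $S$. The learner will not need to compute the lifetimes or the order.

\begin{lemma}\label{lem:coherent}
(i) If $h^*$ is robustly correct on $e=(x,y)$, then $\V(e)=\U(x)$. (ii) The relation $z\in\V(e)$ is decidable, uniformly in $S$. (iii) If $B$ is sorted, then $\lex(B)$ is $\V$-correct on every entry of $B$.
\end{lemma}

\begin{proof}
For all large $t$, the hypothesis $h^*$ is $t$-correct on exactly those entries of $S$ on which it is robustly correct. By the prefix property of $\lex$, all such $t$ are coherent. This proves (i).

Coherence is decidable, so we can compute the least coherent number $t(z)\ge z$. We have $z\le\tau(e)$ if and only if $h^*$ is $t(z)$-correct on $e$. This proves (ii).

Let $B=(e_1,\dots,e_s)$ be sorted and let $z\in\V(e_i)$. Then $t(z)\le\tau(e_i)\le\dots\le\tau(e_1)$, so $h^*$ is $t(z)$-correct on $e_1,\dots,e_i$. By coherence, so is $\lex(B)$. In particular it gives $z$ the label of $e_i$, which proves (iii).
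\end{proof}

Part (iii) lets us apply realizable techniques to $\V$. They give the following lemma, proved in Appendix~\ref{app:dr}.

\begin{lemma}\label{lem:compress}
For every $n\ge2$ there is $\kappa=O(d\log n)$ such that each $\kappa$-tuple $C$ of examples determines a total predictor $g_C$ with the following property. For every $S$ and every subsample $S_1$ of size $n$, some $\kappa$-tuple $C$ of entries of $S_1$ makes $g_C$ $\V$-correct on all of $S_1$. The number $\kappa$ is computable from $n$, and a program for $g_C$ is computable from $C$ alone.
\end{lemma}

\subsection{Tracking the Minimizer}

We cannot find the tuple $C$ of Lemma~\ref{lem:compress}. Our predictor instead runs weighted majority \citep{lw} over all tuples, while it goes through the domain in increasing order.

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
Dropping an example if necessary, let $m=2n$. Split $S$ into its two halves $S_1$ and $S_2=(e_1,\dots,e_n)$, where $e_i=(x_i,y_i)$. Define $h^*$ and $\V$ from all of $S$.

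\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 2: The predictor $f$}

\smallskip
The experts are the $g_C$, for the $n^\kappa$ tuples $C$ of entries of $S_1$. Initially each has weight $1$, and all indices $i\in[n]$ are unused. For $z=0,1,2,\dots$:
\begin{enumerate}
\item While some unused $i$ has $z\in\V(e_i)$ and the weighted majority at $z$ is not $y_i$: take the least such $i$, mark it used, and halve the weight of every expert with $g_C(z)\ne y_i$.
\item Let $f(z)$ be the weighted majority at $z$. (Ties always go to $1$.)
\end{enumerate}
\end{minipage}}
\end{center}

By Lemma~\ref{lem:coherent}(ii), $f$ is total, and a program for it is computable from $S$. It is $\V$-correct on every $e_i$ whose index is never used. By Lemma~\ref{lem:coherent}(i), its robust loss on such an example is at most that of $h^*$.

\emph{There are few updates.}
Let $r=\lceil\kappa\log_2(2n)+\log_2(4/\delta)\rceil$. We may assume $10r\le n$, since otherwise the claimed bound is trivial. Condition on the multiset $S$. This fixes $\V$ and the at most $(2n)^\kappa$ predictors $g_C$ built from entries of $S$, while $S_1$ is a uniformly random half. A predictor that fails to be $\V$-correct on at least $r$ entries of $S$ is $\V$-correct on all of $S_1$ with probability at most $2^{-r}$. So, with probability at least $1-\delta/4$, the expert from Lemma~\ref{lem:compress} fails on fewer than $r$ entries of $S_2$.

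Each index is used at most once, so this expert keeps weight at least $2^{-r}$. Each update multiplies the total weight by at most $3/4$. The number $q$ of updates thus satisfies $2^{-r}\le n^\kappa(3/4)^q$, which gives $q\le5r$.

\emph{The updates determine the predictor.}
We claim that $f$ is determined by $S_1$ and the ordered list of used examples, without reference to $h^*$ or $\V$. Suppose we know the current weights and the stage $z'$ of the previous update, with $z'=0$ at the start. Suppose the next update uses $i$ at stage $z$. Then $z$ is the least element of $\U(x_i)$ that is at least $z'$ and at which the current majority is not $y_i$. Indeed, a smaller such element would lie in $\V(e_i)$, because $\V(e_i)$ is an initial segment of $\U(x_i)$ that contains $z$. The loop at that earlier stage could then not have ended. By induction, the list determines the stages and effects of all updates, and hence $f$.

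\emph{Generalization.}
Fix $S_1$. Each sequence of at most $5r$ distinct indices defines a predictor by the rule above. (Use the constant $0$ if a required least element does not exist.) This predictor is independent of the other entries of $S_2$, of which there are at least $n/2$. There are at most $(n+1)^{5r}$ such sequences. Put
\[
\gamma=\sqrt{\frac{5r\ln(n+1)+\ln(4/\delta)}{n}}.
\]
By Fact~\ref{fact:conc}(i) and a union bound, with probability at least $1-\delta/4$, each of these predictors has robust risk at most $\gamma$ above its average loss on the other entries. When also $q\le5r$, we obtain
\[
\R(f;D)\le\R(h^*;S_2)+5r/n+\gamma.
\]
Fix $g\in\H$ with $\R(g;D)\le\opt(D)+1/n$. By Fact~\ref{fact:conc}(i), each of the inequalities
\[
\R(h^*;S_2)\le\R(h^*;S)+\gamma,\qquad \R(g;S)\le\R(g;D)+\gamma
\]
fails with probability at most $\delta/4$. For the first one we again condition on the multiset $S$. Since $\R(h^*;S)\le\R(g;S)$, the excess risk is at most $3\gamma+(5r+1)/n$ with probability at least $1-\delta$. Finally, $r=O(d\log^2n+\log(1/\delta))$.
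\end{proof}

\section{Conclusion}

We have shown that finite VC dimension and a computable empirical risk minimizer suffice for agnostic learning in the robust setting, just as they do in the standard one. Evaluating the robust loss is unnecessary, and so is any other access to the perturbation type. For DR perturbation types, the lack of loss evaluation costs at most logarithmic factors in the worst-case sample complexity. For arbitrary perturbation types our bound is quasi-polynomial, and we do not know whether it can be made polynomial. Both learners make very many oracle calls, and we make no claim about their efficiency.

\appendix

\section{Proofs from Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We combine a variant of the overfitting example of \citet{mhs19} with a halting construction of the kind used by \citet{glu}. Take disjoint blocks $I_m$ of size $8m$, for $m\ge1$. Let $\mathcal C$ consist of all sets $B$ with $B\subseteq I_m$ and $|B|=4m$ for some $m$. The domain consists of the blocks, a point $z_B$ for each $B\in\mathcal C$, and points $v_i^0,v_i^1,w_{i,t}$ for $i,t\in\N$.

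Let $h_B$ equal $1$ exactly on $z_B$, on all $v_i^1$ and on all $w_{i,t}$. The class $\H=\{h_B:B\in\mathcal C\}$ has VC dimension one. Define
\begin{align*}
\U(x)&=\{x\}\cup\{z_B:x\notin B\}\qquad\text{for $x$ in a block},\\
\U(v_i^y)&=\{v_i^y\}\cup\{w_{i,t}:\text{machine $i$ halts on the empty input within $t$ steps}\},
\end{align*}
and $\U(z)=\{z\}$ elsewhere. This perturbation type is DR.

The losses of different members of $\H$ differ only on examples with instance $z_B$ and on examples $(x,0)$ with $x$ in a block. On the latter, $h_B$ is robustly correct if and only if $x\in B$. Differences of empirical risks are therefore computable. To perform RERM, compare all $B$ in the blocks that the sample mentions, through a point $x$ or $z_B$, and one $B$ from another block.

For (i), choose $B\subseteq I_m$ uniformly from $\mathcal C$ and let $D$ be uniform on $B\times\{0\}$, so that $\opt(D)=0$. Given a sample of size $m$, the unseen part of $B$ has at least $3m$ points. It is a uniform subset of the unseen part of $I_m$, which has at least $7m$ points. A proper output is robustly correct on at most $4m$ of those. Its expected risk is thus at least $\frac34\cdot\frac37$.

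For (ii), the sample consisting of $(v_i^0,0)$ is robustly realizable if and only if machine $i$ does not halt.

For (iii), let $D_i$ be uniform on $(v_i^0,0)$ and $(v_i^1,1)$. If machine $i$ halts, no predictor is robustly correct on both examples. Otherwise $\opt(D_i)=0$, and the learner outputs such a predictor on some sample of size $m(1/3,1/2)$ from these two examples. Evaluating the loss of its outputs on these finitely many samples would decide the halting problem.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D$ be any distribution, and fix $j$ and the parameters of Section~\ref{sec:vote}.

\emph{The randomized learner.}
We first show that the output $f$ of Algorithm~1 on $S_0\sim D^{m_0}$ satisfies
\begin{equation}\label{eq:random}
\E\big(\R(f;D)-\opt(D)\big)_+\le166\eta.
\end{equation}
For the analysis, draw an independent test sample $S_1$ of size $t=\eta^{-2}$. Let $\widehat D$ be uniform on the $m_0+t$ entries of $S_0$ and $S_1$. Run the idealized experiment for $\widehat D$, obtaining each $e_i$ from a uniformly random index, and let $A$ be the resulting set. Define $\xi_i=(e_i,\lceil Lu_i\rceil)$ if this index lies in $S_0$. Otherwise, keep the weight and choose a new uniform index in $S_0$. The $\xi_i$ are then distributed as in Algorithm~1, and $f$ is independent of $S_1$.

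The event $\mathcal E$ that some index is replaced has probability at most $nt/m_0=\eta$. By the same coupling, $n_k$ draws from $S_0$ and $n_k$ draws from $\widehat D$ are within total variation distance $\eta$. Outside $\mathcal E$, each $p_k(z)$ is therefore within $\eta<1/4$ of its idealized counterpart, simultaneously for all $z$. Consequently $A$ contains every example on which $f$ is not robustly correct.

Write $S_1(A)$ for the fraction of entries of $S_1$ in $A$. For any $g\in\H$ we get
\begin{align*}
\R(f;D)-\R(g;D)\le{}&\big[\R(f;D)-\R(f;S_1)\big]+\one[\mathcal E]+\big[S_1(A)-\widehat D(A)\big]\\
&+\big[\widehat D(A)-\R(g;\widehat D)\big]+\big[\R(g;\widehat D)-\R(g;D)\big].
\end{align*}
The first and last brackets have expected absolute value at most $\eta/2$, by Fact~\ref{fact:conc}(i). So does $S_1(A)-\widehat D(A)$. Indeed, the law of the $\zeta_i$ given $(S_0,S_1)$ depends only on the combined multiset. Given that multiset and the $\zeta_i$, the set $A$ is therefore fixed and $S_1$ is a sample without replacement. The remaining bracket has expected positive part at most $163\eta$, by Proposition~\ref{prop:ideal}. Adding these bounds and letting $\R(g;D)$ decrease to $\opt(D)$ proves \eqref{eq:random}.

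\emph{Removing the random bits.}
Since $m_0$ and $L$ are powers of two, Algorithm~1 uses $Q=n\log_2(m_0L)$ fair bits. We extract them by the method of \citet{vn}. Take a further sample $S'$ consisting of $Q/\eta^2$ pairs of examples. Each pair of unequal examples yields one bit, according to which of the two is lexicographically smaller. If we obtain at least $Q$ bits, we run Algorithm~1 with the first $Q$. Conditionally on this event, the bits are uniform and independent of $S_0$, so \eqref{eq:random} applies. Otherwise we output $\rerm(S')$.

We claim that the second case adds at most $3\eta$ to the bound in \eqref{eq:random}. Suppose first that every example has probability at most $1-\eta$. A pair is then unequal with probability at least $\eta$. The expected number of pairs needed is at most $Q/\eta$, so we run out of pairs with probability at most $\eta$.

Suppose instead that some example $e$ has probability greater than $1-\eta$. By Markov's inequality, it forms a strict majority of $S'$ with probability at least $1-2\eta$. Assume that it does. If some member of $\H$ is robustly correct on $e$, then so is $\rerm(S')$, and its risk is at most $\eta$. If none is, then $\opt(D)\ge1-\eta$. Either way the excess risk is at most $\eta$, which proves the claim.

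\emph{Sample complexity.}
For each $j\ge3$ we now have a deterministic learner that uses
\[
m^{(j)}=m_0+2Q/\eta^2=(d/\eta)^{O(j)}
\]
examples and satisfies $\E(\R(f;D)-\opt(D))_+\le169\cdot2^{-j}$. The numbers $m^{(j)}$ are computable and increasing. On $m$ examples, run the learner for the largest $j$ with $m^{(j)}\le m$, and output a constant if there is none. This is a computable learner. By Markov's inequality, it meets the $(\epsilon,\delta)$ guarantee whenever $m\ge m^{(j)}$ for $j=\lceil\log_2(169/(\epsilon\delta))\rceil$.
\end{proof}

\section{Proofs from Section~\ref{sec:dr}}\label{app:dr}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $p=4s$. For a $p$-tuple $G$ of examples, choose $s$ positions independently and uniformly, arrange them in nondecreasing order, and apply $\lex$ to the resulting tuple. Let $f_G$ be the pointwise majority over all these choices. It is computable from $G$. If $G$ is sorted, then so is every tuple passed to $\lex$.

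We claim that, for every distribution $P$ on the entries of $S_1$, some $f_G$ with $G$ drawn from $S_1$ is $\V$-correct with $P$-probability at least $2/3$. Draw $p+1$ examples independently from $P$, and let $\widehat P$ be their empirical distribution. Let $B$ be the sorted tuple of $s$ independent draws from $\widehat P$. For $e=(x,y)$ put
\[
\psi(e)=\max_{z\in\V(e)}\Pr_B\big(\lex(B)(z)\ne y\big),
\]
with $\psi(e)=0$ if $\V(e)$ is empty. Otherwise let $a(e)$ attain the maximum. The sets
\[
\{e=(x,y):\V(e)\ne\emptyset\text{ and }h(a(e))\ne y\},\qquad h\in\H,
\]
form a family of VC dimension at most $d$ that does not depend on $B$. By Lemma~\ref{lem:coherent}(iii), the set belonging to $h=\lex(B)$ misses $B$. Its expected $\widehat P$-measure is $\E_{e\sim\widehat P}\,\psi(e)$, which is at most $1/12$ by Fact~\ref{fact:net}. Hence at most a third of the $p+1$ examples have $\psi(e)\ge1/4$.

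Let $G$ be the first $p$ examples, sorted. Drawing $B$ from $G$ instead of $\widehat P$ changes its law by at most $s/(p+1)<1/4$ in total variation. So $f_G$ can fail to be $\V$-correct on the last example $e$ only if $\psi(e)\ge1/4$. By exchangeability this has probability at most $1/3$. Averaging over $G$ proves the claim.

By the minimax theorem for finite games, there is a distribution over tuples $G$ from $S_1$ such that, for each entry of $S_1$, the predictor $f_G$ is $\V$-correct on it with probability at least $2/3$. Draw $l=2\lceil7\log_2n\rceil+1$ tuples $G_1,\dots,G_l$ from it independently. For a given entry, at most half of the $f_{G_i}$ are $\V$-correct with probability at most $\exp(-l/18)<1/n$. Some choice of tuples therefore has a $\V$-correct strict majority on every entry of $S_1$.

Set $\kappa=pl$. For any $\kappa$-tuple $C$, split it into consecutive $p$-tuples $G_1,\dots,G_l$, and define $g_C$ as the pointwise majority of $f_{G_1},\dots,f_{G_l}$. The tuples just found give the required $C$.
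\end{proof}

\end{document}
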